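# Short proofs of the data requirements of the Laubenbacher–Stigler algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Just estimated how many random data points the reverse engineering algorithm of Laubenbacher and Stigler needs in order to recover a function of $n$ variables over a finite field. The answer is polynomial in $n$ for graded term orders, exponential for a random lex order, and logarithmic if the lex order is selected by preprocessing. We give short proofs of these estimates, with bounds that are in each case at least as strong as the original ones. The proofs use only linear algebra, elementary probability and textbook properties of polynomial division.

## 1 Introduction

In a discrete model of a biochemical network, the response of each chemical is a function $h:F^n\to F$, where $F$ is a finite field with $q$ elements. Experiments reveal only a few values of $h$, so many polynomials fit the data. The *LS-algorithm* of Laubenbacher and Stigler [13] uses a term order to select one of them. A variant with preprocessing first extracts a small set of relevant variables from the data [10].

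Just [11] analyzed both algorithms on uniformly random inputs. His main result is that, for a fixed nonconstant $h$, the expected amount of data needed to recover $h$ is polynomial in $n$ for graded orders, exponential for a random lex order, and $O(\ln n)$ with preprocessing. These results are discussed further in [12], and designed data sets are studied in [8]. We know of no proof of the full result other than the original one, which follows the individual steps at which monomials become standard.

The aim of this note is to give a simpler proof. We use one property of the algorithm in place of that step-by-step analysis: if the monomials below some threshold suffice to fit the data, then the output contains no others. The exponential bound then becomes the birthday problem. The bounds for graded orders come from counting dimensions, and the logarithmic bound from a single union bound.

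Several ingredients have precedents. Section 3.1 and the waiting-time idea in Theorem 5(i) are essentially those of [11]. Lemma 6 is a form of Lemma 28 of [11], and is also familiar from an argument of Nisan and Smolensky on decision trees (see [4]). Our proof of Theorem 5(ii) shows that random points impose independent conditions on polynomials of low degree. Over $\mathbb F_2$, Abbe, Shpilka and Wigderson [1] proved this, even for growing degree, by hashing and by generalized Hamming weights. Like them we add one point at a time, and like Just we use monomials with disjoint supports. The link between lex orders and coordinate projections is classical [5], [9]. Logarithmic bounds for Boolean networks appear in [2]. The order $k2^k\log n$ for Boolean functions of $k$ variables is known from the work of Damaschke [7] and Bshouty and Costa [3], who use the connectivity of certain bipartite graphs. None of these results is assumed below.

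Section 2 sets up the notation and Section 3 contains the proofs. Section 4 compares the bounds, item by item, with the main results listed in Section 4 of [11].

## 2 Mathematical background

We write $[n]=\{1,\dots,n\}$, and $\bar x_L$ for the restriction of $\bar x\in F^n$ to $L\subseteq[n]$. A polynomial is *reduced* if all its exponents are less than $q$. Every function $F^n\to F$ is given by exactly one reduced polynomial $f$, and it depends precisely on the variables that occur in $f$. The set of their indices is $supp(f)$.

Throughout, $h$ is a nonconstant reduced polynomial, and
$$d=\deg h,\qquad K=supp(h),\qquad k=|K|.$$
A constant $h$ is recovered from one data point, so nothing is lost by excluding it.

### 2.1 The LS-algorithm

Fix a term order $\preceq$ and a set $C\subseteq F^n$ of data inputs. Let $I_C$ be the ideal of polynomials that vanish on $C$. A *model* is a polynomial that agrees with $h$ on $C$. The LS-algorithm finds a model and returns its remainder under division by a Gröbner basis of $I_C$ for $\preceq$.

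A term order is *graded* if monomials of lower degree are always smaller. A *lex order* ranks the variables, and compares two monomials by the exponent of the first variable in which they differ. The sets of graded and of lex orders are denoted by $\mathcal G$ and $\mathcal L$. As in [11], orders that agree on reduced monomials are identified, and both sets carry the uniform distribution.

### 2.2 Facts about Gröbner bases

A monomial is *standard* for $C$ if it is not the leading monomial of a nonzero element of $I_C$.

**Proposition 1** *(i) All models have the same remainder. The remainder of a model $g$ is again a model. It is a linear combination of standard monomials, none of which exceeds the leading monomial of $g$.*

*(ii) There are exactly $|C|$ standard monomials.*

*(iii) A standard monomial is reduced, all its divisors are standard, and it remains standard when $C$ is enlarged.*

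Parts (i) and (ii) are textbook facts [6]. Part (iii) holds because $I_C$ is an ideal that contains each $x_i^q-x_i$ and shrinks as $C$ grows.

Call a space $V$ *initial* if it is spanned by an initial segment of the reduced monomials under $\preceq$. We need two examples:

- The space $P_r$ of reduced polynomials of degree at most $r$ is initial for every graded order.
- The space $P[L]$ of reduced polynomials with support in $L$ is initial for every lex order that ranks the variables of $L$ last.

**Lemma 2** *If an initial space $V$ contains a model, then the output of the LS-algorithm lies in $V$. In particular, if $h$ is the only model in $V$, then the output is $h$.*

**Proof:** Apply Proposition 1(i) to a model in $V$, and recall that standard monomials are reduced. □

### 2.3 The quantities to be estimated

Let $\bar x(1),\bar x(2),\dots$ be independent and uniform in $F^n$, and let $C_m=\{\bar x(1),\dots,\bar x(m)\}$.

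**Definition 3** *Let $\mathcal S$ be a set of term orders with a probability distribution. Draw one order from $\mathcal S$, independently of the inputs. Then $\lambda_{h,\mathcal S}$ is the least $m\geq1$ for which the LS-algorithm with this order returns $h$ on $C_m$. The least $m\ge 1$ for which it does so with some order in $\mathcal S$ is denoted by $\nu_{h,\mathcal S}$.*

## 3 Results

### 3.1 Optimal data sets and optimal lex orders

We say that $C$ *fully resolves* $K$ if every element of $F^K$ equals $\bar x_K$ for some $\bar x\in C$. In that case $h$ is the only model in $P[K]$.

**Proposition 4** *(i) There is a set of $q^k$ inputs on which the LS-algorithm returns $h$ for every term order.*

*(ii) If the algorithm returns $h$ on $C$ and $x^\alpha$ occurs in $h$, then $|C|\ge\prod_i(\alpha(i)+1)$.*

*(iii) $E(\nu_{h,\mathcal L})<q^k(1+k\ln q)$.*

**Proof:** For (i), take all vectors that are zero outside $K$. The variables outside $K$ lie in $I_C$, so no standard monomial contains them. The output is therefore a model in $P[K]$, and it must be $h$.

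For (ii), all divisors of $x^\alpha$ are standard, and there are only $|C|$ standard monomials.

For (iii), rank the variables of $K$ last. By Lemma 2, the algorithm returns $h$ once $C_m$ fully resolves $K$. The time until this happens is the coupon collector's waiting time, whose mean is $q^k\sum_{i=1}^{q^k}1/i<q^k(1+k\ln q)$. □

### 3.2 Graded orders

**Theorem 5** *(i) For every graded order $\preceq$,*
$$E(\lambda_{h,\{\preceq\}})\le q^d\dim P_d .$$
*(ii) If $q$ and $d$ are fixed and $n\to\infty$, then, uniformly in $h$,*
$$E(\nu_{h,\mathcal G})\ge(1-o(1))\binom n{d-1}.$$

Both parts rest on the following observation.

**Lemma 6** *For every nonzero $f\in P_r$ there is a set $S$ of at most $r$ variables with the following property. If $\bar x$ is uniform in $F^n$, then $f(\bar x)\ne0$ with conditional probability at least $q^{-r}$, given any values of the coordinates outside $S$.*

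**Proof:** Let $S$ be the support of a monomial $x^\alpha$ of maximum degree in $f$. No other monomial of $f$ is divisible by $x^\alpha$, so substituting constants for the variables outside $S$ leaves the coefficient of $x^\alpha$ unchanged. The result is a nonzero reduced polynomial, which is nonzero at one or more of the at most $q^r$ points of $F^S$. □

**Proof of Theorem 5:** For (i), let $W_m$ be the space of polynomials in $P_d$ that vanish on $C_m$, so that $W_0=P_d$. If $W_m\neq0$, apply Lemma 6 to any nonzero element of $W_m$. It shows that, given the first $m$ inputs, $\dim W_{m+1}<\dim W_m$ with probability at least $q^{-d}$. The expected time until $W_m=0$ is thus at most $q^d\dim P_d$. At that time $h$ is the only model in $P_d$, and it is returned by Lemma 2.

Part (ii) is trivial for $d=1$. Otherwise let $n$ be large and put
$$r=d-1,\qquad s=\lfloor\sqrt n\rfloor,\qquad m=\binom{n-rs}{r}=(1-o(1))\binom nr .$$
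Fix $t\le m$ and condition on the first $t-1$ inputs. We successively choose nonzero polynomials $f_1,\dots,f_s\in P_r$ that vanish on $C_{t-1}$, with sets $S_1,\dots,S_s$ given by Lemma 6, so that *$f_i$ contains no variable from $S_1\cup\dots\cup S_{i-1}$*. This is possible because at least $n-rs$ variables are always available. They give at least $m>|C_{t-1}|$ squarefree monomials of degree $r$, which must be linearly dependent on $C_{t-1}$.

Let $Z_i$ be the event that $f_i,\dots,f_s$ all vanish at $\bar x(t)$, and let $Z_{s+1}$ be the sure event. The event $Z_{i+1}$ depends only on coordinates outside $S_i$, so Lemma 6 gives
$$Pr(Z_i)\le(1-q^{-r})Pr(Z_{i+1}).$$
Hence $Pr(Z_1)\le(1-q^{-r})^s$.

Now take a union bound over $t$. With probability at least $1-n^r(1-q^{-r})^s=1-o(1)$, there is for every $t\le m$ some $g_t\in P_r$ that vanishes on $C_{t-1}$ but not at $\bar x(t)$. The matrix $(g_t(\bar x(u)))_{t,u\le m}$ is then triangular and invertible, so some linear combination of the $g_t$ agrees with $h$ on $C_m$. By Lemma 2, for every graded order the first $m$ outputs lie in $P_r$, which does not contain $h$. Thus $\nu_{h,\mathcal G}>m$ with probability $1-o(1)$. □

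For an order that is drawn at random, a lower bound follows from symmetry alone.

**Theorem 7** *Suppose that the distribution on $\mathcal S$ is invariant under permutations of the variables. Let $x^\alpha$ be any monomial of $h$, and let $B$ be the set of monomials that divide $x^\alpha$ after some permutation of the variables. Then*
$$E(\lambda_{h,\mathcal S})\ge\frac{|B|+1}2 .$$

**Proof:** Fix $m$, and let $p_\beta$ be the probability that $x^\beta$ is standard for $C_m$. Permuting the variables of $x^\beta$ does not change $p_\beta$, and passing to a divisor cannot decrease it. So $p_\beta\ge p_\alpha$ for all $x^\beta\in B$. There are at most $m$ standard monomials, and therefore $|B|\,p_\alpha\le\sum_\beta p_\beta\le m$.

If $\lambda_{h,\mathcal S}\le m$, then $x^\alpha$ is standard for $C_m$ by Proposition 1. Consequently
$$E(\lambda_{h,\mathcal S})=\sum_{m\ge0}Pr(\lambda_{h,\mathcal S}>m)\ge\sum_{m=0}^{|B|-1}\Big(1-\frac m{|B|}\Big)=\frac{|B|+1}2.\qquad\square$$

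**Corollary 8** *Fix $q$ and $d$, and suppose that some monomial of $h$ contains $j$ variables. Then $E(\lambda_{h,\mathcal G})$ is $\Omega(n^j)$ and $O(q^dn^d)$, and $E(\nu_{h,\mathcal G})$ is $\Omega(n^{d-1})$.*

**Proof:** Use $\dim P_d\le\binom{n+d}d$ in Theorem 5 and $|B|\ge\sum_{i=0}^j\binom ni$ in Theorem 7. □

### 3.3 Random lex orders

**Theorem 9** *For every integer $0\le s\le n$ and every real $M>0$,*
$$Pr(\lambda_{h,\mathcal L}>M)\ge\Big(1-\frac sn\Big)\Big(1-\frac{M^2}{2q^s}\Big).$$

**Proof:** Let $L$ consist of the last $s$ variables of the random order. A fixed element of $K$ lies outside $L$ with probability $1-s/n$, and then $h\notin P[L]$.

Given the order, two inputs agree on $L$ with probability $q^{-s}$. So with conditional probability at least $1-M^2/(2q^s)$, the first $\lfloor M\rfloor$ inputs have distinct restrictions to $L$. In that case some function of the variables in $L$ fits these data, and by Lemma 2 the first $\lfloor M\rfloor$ outputs lie in $P[L]$. □

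**Corollary 10** *For $0<p<1$,*
$$Pr\big(\lambda_{h,\mathcal L}\le\sqrt p\;q^{\lfloor pn/2\rfloor/2}\big)\le p .$$
*Moreover, $E(\lambda_{h,\mathcal L})\ge q^{(n-1)/2}/(2n)$, which is $\Omega(c^n)$ for every $1<c<\sqrt q$.*

**Proof:** For the first claim take $s=\lfloor pn/2\rfloor$ and $M=\sqrt p\,q^{s/2}$. For the second take $s=n-1$ and $M=q^{s/2}$. □

### 3.4 The LS-algorithm with preprocessing

A set $L\subseteq[n]$ is a *dependency set* if $h$ takes equal values at any two data inputs that agree on $L$. The LS-algorithm with preprocessing finds a dependency set of minimum size, and runs the LS-algorithm with a lex order that ranks this set last. The remaining choices are arbitrary. Let $\lambda_h^+$ be the least $m$ for which it returns $h$ on $C_m$.

**Theorem 11** *For every implementation of this algorithm,*
$$E(\lambda_h^+)\le q^{k+1}\Big(k\ln n+(k+1)\ln q+\frac54\Big).$$

**Proof:** Let $L$ range over the nonempty subsets of $[n]$ of size at most $k$. Each is the range of a map $[k]\to[n]$, so there are at most $n^k$ of them. For $c\in F^L$, let $g_L(c)$ be a most frequent value of $h$ on $\{\bar x:\bar x_L=c\}$. Define
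$$A_{L,c}=\{\bar x:\ \bar x_L=c,\ h(\bar x)=g_L(c)\}$$
and, for $L\neq K$,
$$B_L=\{\bar x:\ h(\bar x)\ne g_L(\bar x_L)\}.$$
Altogether we have defined at most $n^k(q^k+1)\le n^kq^{k+1}=:N$ sets.

Each of them has probability at least $p:=q^{-k-1}$. For $A_{L,c}$ this follows from the choice of $g_L(c)$. For $B_L$, pick $i\in K\setminus L$, and pick $a,a'\in F^K$ that differ only at $i$ and give different values of $h$. For each $z\in F^{[n]\setminus K}$, the points $(a,z)$ and $(a',z)$ agree on $L$, so at least one of them lies in $B_L$. Hence $|B_L|\ge q^{n-k}$.

Suppose that $C_m$ meets all these sets. For $L\ne K$, take an input $\bar x\in B_L$ and an input in $A_{L,\bar x_L}$. These two inputs show that $L$ is not a dependency set. Since $C_m$ meets every $A_{K,c}$, it fully resolves $K$. In particular, $h$ is not constant on $C_m$, so the empty set is not a dependency set either. The preprocessing therefore selects $K$, and the output is $h$ by Lemma 2.

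It follows that $Pr(\lambda_h^+>m)\le Ne^{-pm}$, and so
$$E(\lambda_h^+)\le1+\int_0^\infty\min\{1,Ne^{-pt}\}\,dt=1+\frac{1+\ln N}p .$$
Since $1/p\ge4$, this is at most $(\ln N+5/4)/p$. □

**Corollary 12** *For fixed $q$ and $n\geq 2$, the expectation $E(\lambda_h^+)$ is $O(q^k\,k\ln n)$.*

## 4 Summary of results and discussion

Section 4 of [11] lists the main results of that paper in five items. We check each of them below, using the precise form of the estimate wherever one is given. Our upper bounds increase with $k$, so they remain valid when $k$ is only an upper bound for $|supp(h)|$.

1. *Some data set of size at most $q^k$ works for all term orders.* This is Proposition 4(i).

2. *If a monomial of $h$ has exponent $q-1$ in $j$ variables, then at least $q^j$ data points are needed.* This follows from Proposition 4(ii).

3. *Graded orders.* In a reduced monomial of degree at most $d$ with $\ell$ variables, no exponent exceeds $\min\{q-1,d+1-\ell\}$. Hence
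$$\dim P_d\le\sum_{\ell=0}^d\binom n\ell\big(\min\{q-1,d+1-\ell\}\big)^\ell,$$
and Theorem 5(i) implies Just's Theorem 26. Theorem 7 implies the lower bound $|B|/2$ of his Theorem 32. Theorem 5(ii) implies the bound $\frac14\binom n{d-1}$ for large $n$ of his Theorem 34, and replaces $\frac14$ by $1-o(1)$.

4. *Lex orders.* For an optimal order, Proposition 4(iii) is his Theorem 25(i). For a random order, his Theorem 40 has the threshold
$$\sqrt p\,\exp\Big(\lfloor pn/2\rfloor\frac{q-1}{2q^2}\Big).$$
The threshold in Corollary 10 is at least as large, because $(q-1)/q^2<\ln q$. His Corollary 41 gives $\Omega(c^n)$ with $c=e^{(q-1)/(4q^2)}<1.07$, whereas Corollary 10 allows every $c<\sqrt q$.

5. *Preprocessing.* His Theorem 49 states that
$$E(\lambda_h^+)\le q^j\Big(j(\ln n+\ln q)+\frac1{1-e^{-1}}\Big),\qquad j=\max\{2k-\ell,\,k+1\},$$
if $h$ is iteratively canalizing in $\ell$ of its variables, where $\ell=0$ imposes no condition. Since $j\ge k+1$ and $1/(1-e^{-1})>5/4$, Theorem 11 implies this for all $\ell$. Thus the most favorable exponent $j=k+1$ holds for every $h$, and canalization plays no role in the proof.

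We have not revisited the side results of [11], such as those on drawing a new order at each step or the deterministic criteria for uniqueness of a dependency set. The five items do not require them.

The simplification has three sources. First, Lemma 2 replaces the characterization of the step at which a monomial becomes standard (Lemmas 11–14 of [11]). Second, in Theorem 5(ii) the variables of $S_i$ are discarded before the next polynomial is chosen. The probabilities then multiply by direct conditioning, and neither a packing lemma nor a comparison of different Gröbner bases is needed. Third, in Theorem 11 a false dependency set is refuted by two points that agree on it, one with a most frequent value and one without. This avoids resolving all sets of $2k$ variables, which is the origin of both the factor $q^{2k}$ and the case analysis for canalizing functions in [11].
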